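# Delayed Crossover: Tight Runtime Bounds for the (G)SEMO Started from the Two Optima of OneMinMax

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective evolutionary algorithms can gain much from starting at the optima of the single objectives. For the SEMO and GSEMO with uniform crossover at a constant rate, recent work bounds the resulting runtime on OneMinMax by $O(n^{4/3}\log^{4/3}n)$. We study how far control of the crossover rate can improve this when the initial population consists of the two optima. Leaving crossover off for the first $n^{6/5}\log^{2/5}n$ iterations reduces the runtime to $O(n^{6/5}\log^{2/5}n)$, which is polynomially faster than every static rate. We prove a matching lower bound, including the logarithmic factor, for all *regular* schedules. These may depend on the entire history of the run. They include all schedules with a bounded number of monotone pieces and all schedules bounded below by a positive constant.

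## 1 Introduction

Many multi-objective evolutionary algorithms (MOEAs) keep one solution for each non-dominated objective value found so far and choose parents uniformly from them. Every discovery then lowers the chance that any particular solution is selected. The order in which the Pareto front is explored can therefore affect the runtime.

Anonymous (2026) analyzed two such algorithms, the SEMO and the GSEMO, started from the optima of the objectives. With a constant crossover rate, they cover the front of OneMinMax in $O(n^{4/3}\log^{4/3}n)$ evaluations. Crossover places solutions in the gaps of the front, and mutation extends them to segments. It is natural to ask whether the same operators, with the same parent selection, can be used better.

**Our Contribution.** A single switch of the crossover rate, from zero to a constant, gives a runtime of $O(n^{6/5}\log^{2/5}n)$ on OneMinMax when the algorithm starts from the two optima (Theorem 3).

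The last solutions to be found lie near the ends of the front, and crossover needs a parent even closer to the end to produce them. While crossover is off, the population is small, so $\ell$ such parents cost only $O(\ell^2)$ evaluations. We show that the rest of the front then costs $O(n\sqrt{n\log(n)/\ell})$. The two costs balance at $\ell^5=n^3\log n$.

Our main result is that no regular schedule improves on this by more than a constant factor, even if it observes the whole run (Theorem 7). The proof uses an inequality from additive combinatorics to show that crossover forces the population to grow. A genealogical argument shows that the population becomes large before any descendant of one optimum comes near the other. As a by-product, the delay beats every static rate by a factor of at least $n^{2/15-o(1)}$ (Corollary 12).

## 2 Preliminaries

We write $[a..b]=[a,b]\cap\mathbb Z$. Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that may change between occurrences.

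### 2.1 The (G)SEMO on OneMinMax

The *weight* of $x\in\{0,1\}^n$ is its number of ones. OneMinMax maximizes both the number of zeros and the number of ones, so its Pareto front corresponds to the weights $[0..n]$.

The algorithm starts with $P_0=\{0^n,1^n\}$. Iteration $t=0,1,\dots$ creates one offspring.

- With probability $p_t$, two parents are drawn independently and uniformly from $P_t$. Each bit is copied from one of them, chosen independently and uniformly.
- Otherwise, a uniformly drawn parent is mutated. The SEMO flips one random bit. The GSEMO flips each bit independently with probability $1/n$.

The offspring enters $P_{t+1}$ and replaces the member of the same weight, if there is one. All results hold for both algorithms.

Let $A_t$ be the set of weights in $P_t$, called *covered*, and let $k_t=|A_t|=|P_t|$. Covered weights stay covered. The runtime is $T=\min\{t:k_t=n+1\}$. A *line of descent* is a sequence of individuals, each a parent of the next.

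### 2.2 Schedules

A *schedule* chooses $p_t\in[0,1]$ from the history before iteration $t$.

**Definition 1 (Regular Schedules).** Let $K\ge1$ be constant. A schedule is *$K$-regular* if there are numbers $q_t>0$, also determined before iteration $t$, such that in every run
$$q_t/K\le\max\{p_t,n^{-2}\}\le q_t\quad\text{and}\quad\sum_t|\ln(q_{t+1}/q_t)|\le K\ln n.$$

A schedule with $m$ monotone pieces is $O(m)$-regular, however its rates and turning points are chosen. Every schedule with values in $[1/K,1]$ is $K$-regular.

### 2.3 The Two Operators

Parents of weights $u,v$ have a Hamming distance $H$ with $|u-v|\le H\le\min\{u+v,2n-u-v\}$. Their crossover offspring has weight $Z\sim(u+v-H)/2+\mathrm{Bin}(H,1/2)$. For an integer $z$ and $d=z-(u+v)/2$, standard binomial estimates give
$$\Pr[Z=z]\le\frac{Ce^{-cd^2/(H+1)}}{\sqrt{H+1}},\qquad \Pr[Z=z]\ge\frac c{\sqrt{H+1}}\ \text{ if }|d|\le\frac{\sqrt H}2.\tag{1}$$

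Mutation moves toward the middle of the front with constant probability. For $g\in[1..n/4]$, let $I_g(y)=[y..y+g-1]$ if $y\le n/2$, and $I_g(y)=[y-g+1..y]$ otherwise. We use the clocks
$$G_t=\sum_{s<t}\frac1{k_s},\qquad R_t=\sum_{s<t}\frac{1-p_s}{k_s}.$$

**Lemma 2.** *There is a constant $C_0$ such that, for every schedule and initial population, the following hold with probability $1-O(n^{-3})$ for all $s\le t\le n^2$.*

*(a) If $y\in A_s$, $g\in[1..n/4]$, and $R_t-R_s\ge C_0(g+\ln n)$, then $I_g(y)\subseteq A_t$.*

*(b) Along each line of descent from $P_s$ to $P_t$, mutation flips at most $C_0(G_t-G_s+\ln n)$ bits in total.*

*(c) Each crossover before time $t$ satisfies $|Z-(u+v)/2|\le2\sqrt{H\ln n}$.*

All lemmas are proved in the appendix.

## 3 Discussion of Previous Work

The closest work is Anonymous (2026), whose bound also covers COCZ and extends to the NSGA-II. Our upper bound adopts its idea of alternating crossover with the growth of segments. Qian et al. (2013) obtained $O(n\log n)$ on COCZ from the same initialization, but with one-point crossover and a rule that always selects an optimum as one parent. We keep uniform parent selection.

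Without crossover and with random initialization, the (G)SEMO needs $\Omega(n^2\log n)$ evaluations on OneMinMax; see Doerr et al. (2025) and the references there. Our lower bound shares their outline of showing that the population becomes large while a hard part of the front is still missing. Their analysis concerns mutation only, whereas one crossover can halve a solution's distance to an end of the front.

In single-objective optimization, Cerf & Lengler (2024) consider a state-dependent crossover rate, and Antipov & Doerr (2026) analyze a switch from a mutation-based to a crossover-based algorithm.

Our bounds on lines of descent are in the spirit of the family trees of Witt (2006). Lemma 15 is a robust Freiman-type statement adapted to crossover. It uses the reduction modulo the diameter of Lev & Smeliansky (1995), which Shao & Xu (2019) applied to restricted sumsets.

## 4 Runtime with Delayed Crossover

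**Theorem 3.** *Let $p\in(0,1)$ be constant and $t_0\in[n^{1.1}..n^{4/3}]$. Run the (G)SEMO on OneMinMax from $\{0^n,1^n\}$ with $p_t=0$ for $t<t_0$ and $p_t=p$ afterward. Then*
$$T=O\big(t_0+n^{3/2}t_0^{-1/4}\sqrt{\log n}\big)$$
*in expectation and with probability $1-O(n^{-2})$. For $t_0=\Theta(n^{6/5}\log^{2/5}n)$, this is $O(n^{6/5}\log^{2/5}n)$.*

The lemmas of this section concern the time after the switch. The first turns crossover probabilities into covering times. For an integer interval $J$, let $J^\circ$ be $J$ with $\lceil n^{1/3}\rceil$ elements removed from each end.

**Lemma 4.** *Suppose that, in each iteration from some time on, each weight in an interval $J$ is generated with probability at least $Q/n^2$, where $Q\ge\sqrt n$. Each of the following holds with probability $1-O(n^{-3})$.*

*(a) $J^\circ$ is covered within $O(n\sqrt{n\log(n)/Q}+n\log n)$ iterations.*

*(b) If $\sqrt n\le M\le|J|/10$, then at least $M$ weights in $J$ are covered within $O(n\sqrt{nM/(Q|J|)}+n\log n)$ iterations.*

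For the next two lemmas, assume that $[0..\ell]$ and $[n-\ell..n]$ are covered, where $\ell\in[n^{0.54}..n^{2/3}]$. Put $t_\ell=n\sqrt{n\ln(n)/\ell}$. Both phases have logarithmically many steps, whose costs we arrange to form a convergent series.

### 4.1 First Phase

We build equally spaced segments of length $\Theta(\ell)$ and repeatedly halve their spacing. As their number grows, each new segment is the midpoint of more pairs of old ones, so it is found faster.

**Lemma 5 (First Phase).** *With probability $1-O(n^{-2})$, the interval $[n/10..9n/10]$ is covered within $O(t_\ell)$ iterations.*

### 4.2 Second Phase

We now extend this interval outward. When it ends at weight $x$, the boundary segment first yields about $\sqrt{x\ell}$ solutions somewhat below $x$. These then serve as a larger pool of parents.

**Lemma 6 (Second Phase).** *If $[n/10..9n/10]$ is covered, then with probability $1-O(n^{-2})$ the whole front is covered within $O(t_\ell)$ further iterations.*

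### 4.3 Final Proof

*Proof of Theorem 3.* Assume the conclusions of Lemma 2. Before the switch, $G_t=R_t$, and part (b) gives $k_t\le2+2C_0(G_t+\ln n)$. Hence
$$t_0=\sum_{t<t_0}k_t(G_{t+1}-G_t)=O\big(G_{t_0}(G_{t_0}+\log n)\big),$$
so $R_{t_0}=\Omega(\sqrt{t_0})$. By part (a), both boundary segments are covered for $\ell=\lfloor c\sqrt{t_0}\rfloor$. Lemmas 5 and 6 give the high-probability bound.

Every maximal uncovered interval has an end that mutation enters with probability $\Omega(1/n)$ per iteration. The expected remaining time after a failure is therefore $O(n^2)$, which gives the bound on $\mathrm E[T]$. □

## 5 A Matching Lower Bound

**Theorem 7.** *For every constant $K$ there is an $\varepsilon>0$ such that the (G)SEMO on OneMinMax, started from $\{0^n,1^n\}$ with any $K$-regular schedule, satisfies*
$$\Pr\big[T>\varepsilon n^{6/5}\ln^{2/5}n\big]=1-o(1).$$

Constants may now depend on $K$. We first replace $p_t^{-1/2}$ by an integer $r_t$ that rarely changes. Let $\rho_t$ be $q_t^{-1/2}$ clipped to $[1,n/4]$. Keep $r_t=r_{t-1}$ if $r_{t-1}\le\rho_t\le8r_{t-1}$. Otherwise, and for $t=0$, set $r_t=\max\{1,\lfloor\rho_t/2\rfloor\}$.

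Between two resets, $\rho_t$ changes by a factor of at least two. By Definition 1, $r_t$ thus changes $O(\log n)$ times, and
$$\prod_t\max\{1,r_{t+1}/r_t\}\le n^C,\qquad p_t\le r_t^{-2},\qquad p_t\ge cr_t^{-2}\ \text{ unless } r_t\ge cn.\tag{2}$$
Our main clock is
$$D_t=\sum_{s<t}\frac1{r_sk_s}\ \ge\ \sum_{s<t}\frac{p_s}{k_s}=G_t-R_t.$$

### 5.1 Growth of the Population

The population size need not grow steadily: if most of $A_t$ forms one interval, most offspring are duplicates. In that case, however, the distant members of the population multiply. To capture both effects, define for an integer $a\ge1$
$$\Phi_t=\sum_{y,z\in A_t}|y-z|^a,\qquad V_t=\ln k_t+\ln\Phi_t.$$

**Lemma 8.** *There are constants $\eta_0,C>0$, independent of $a$, with the following property. Let $0<\eta\le\eta_0$, and let $\sigma\le\sigma'$ be bounded stopping times with $k_t\le(n/80)^{a/(a+1)}$ for $\sigma\le t<\sigma'$. Then*
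$$\mathrm E[D_{\sigma'}-D_\sigma]\le C^a\big(\mathrm E[V_{\sigma'}-V_\sigma]/\eta+\eta\ln n\big).$$

Let $\tau_1$ and $\tau_2$ be the first times with $k_t\ge n^{0.99}$ and $k_t\ge c_0n$, respectively, both capped at $\lfloor n^{4/3}\rfloor$. Here $c_0=e^{-1/\gamma}/80$, where the constant $\gamma>0$ is so small that $C^{\lceil\gamma\ln n\rceil}\le n^{0.005}$. Since $0\le V_t\le(a+3)\ln(n+1)$, Lemma 8 with $\eta=\eta_0$ gives, for $a=200$ and for $a=\lceil\gamma\ln n\rceil$,
$$\mathrm E[D_{\tau_1}]=O(\log n),\qquad\mathrm E[D_{\tau_2}]=O(n^{0.01}).\tag{3}$$

### 5.2 Lines of Descent

The same clock limits what can happen along a line of descent. Give each parent–child edge a *factor* of at least one. Mutation edges have factor one. The factor of a crossover edge may depend on the history and on the two parents.

**Lemma 9.** *Let $\gamma_t\ge1$ be determined before iteration $t$. Suppose that for each $x\in P_t$, the factor of a crossover edge leaving $x$ has mean at most $\gamma_t$ over a uniformly chosen mate. With probability $1-O(1/n)$, for all $t$, the product of the factors along any line of descent ending in $P_t$ is at most*
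$$n^C\exp\Big(4\sum_{s<t}\frac{\gamma_s}{r_sk_s}\Big).$$

For descendants of $1^n$ to reach weight $n^{0.9}$, some line must mate $\Omega(\log n)$ times with solutions descending only from $0^n$. We show that until $\tau_1$ it does so only $o(\log n)$ times.

**Lemma 10.** *With probability $1-o(1)$, we have $G_{\tau_1}=O(\sqrt{\tau_1}+\log^2n)$, and every weight in $A_{\tau_1}$ is at most $C(G_{\tau_1}+\ln^4n)$ or at least $n^{0.9}$.*

Once the population is large, crossover rarely hits the empty region.

**Lemma 11.** *If $\ell\ge n^{1/3}$ and $z\in[\ell..4\ell]$, a crossover in a population of size $k$ generates weight $z$ with probability $O(\ell/k^2)$.*

### 5.3 Final Proof

Given $\ell$, call a crossover offspring a *seed* if it has weight in $[\ell..4\ell]$ and is created in an iteration $t\ge\tau_1$. By Lemma 11 and (3), the expected number of seeds created before $\tau_2$ is
$$O(\ell^2)\,\mathrm E\sum_{\tau_1\le t<\tau_2}p_t/k_t^2=O(\ell^2n^{-0.98}).\tag{4}$$

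*Proof of Theorem 7.* Let $\ell=\lceil n^{3/5}\ln^{1/5}n\rceil$ and $t_1=\lfloor\varepsilon\ell^2\rfloor$. If $T\le t_1$, then $\tau_1\le\tau_2\le t_1$. Suppose this holds, together with the conclusions of Lemmas 2 and 10.

For small $\varepsilon$, the set $A_{\tau_1}$ avoids $[\ell..4\ell]$. Each line of descent has at most $n^{0.22}$ bit flips between $\tau_1$ and $t_1$. It has at most $g=\lceil C_0(t_1/(c_0n)+\ln n)\rceil$ between $\tau_2$ and $t_1$.

Fix $\lceil n^{0.37}\rceil$ *test weights* in $[2\ell..3\ell]$ with pairwise distances above $2n^{0.22}$. Trace an individual having a test weight backward through mutations. We cannot reach $P_{\tau_1}$, so we reach a seed. Thus each test weight needs either a seed within distance $n^{0.22}$ created before $\tau_2$, or a later seed within distance $g$. No seed serves two test weights.

The expectation in (4) is $O(n^{0.23})$. With probability $1-o(1)$, at least $q=\lceil n^{0.36}\rceil$ test weights therefore need a later seed. Fix $q$ of them at time $\tau_2$. By Lemma 11, each receives such a seed with probability at most $\beta=Cg\ell/n^2$ per iteration, whatever the history. We have $q\beta<1$ and, for small $\varepsilon$,
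$$\beta t_1=O(\varepsilon^2\ell^5/n^3)\le0.1\ln n.$$

The time to serve all $q$ weights stochastically dominates a sum of independent geometric variables with success probabilities $\beta,2\beta,\dots,q\beta$. This sum has mean at least $0.36\ln(n)/\beta$ and variance at most $2/\beta^2$. By Chebyshev's inequality, it is at most $t_1$ with probability $O(\log^{-2}n)$. □

The same lemmas separate the delayed schedule from all static rates.

**Corollary 12.** *In the setting of Theorem 7, every static rate $p=p(n)\in[0,1]$ gives $\mathrm E[T]=\Omega(n^{4/3})$.*

*Proof.* Here $r_t=r$ is fixed. Let $t_1=\lfloor\varepsilon n^{4/3}\rfloor$ for small $\varepsilon$, and again suppose $\tau_2\le t_1$ and the conclusions of Lemmas 2 and 10.

If $r\le n^{0.3}$, take $\ell=\lceil n^{1/3}\rceil$. By (3), with probability $1-o(1)$ we have $G_{\tau_2}=rD_{\tau_2}\le n^{0.32}$, and hence $G_{t_1}=O(\varepsilon\ell)$. Covering weight $2\ell$ then requires a seed. By (4) and Lemma 11, the expected number of seeds before $t_1$ is $o(1)+O(t_1\ell^2/n^2)<1/2$.

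If $r>n^{0.3}$, take $\ell=\lceil n^{2/3}\rceil$. Again $A_{\tau_1}$ avoids $[\ell..4\ell]$. Since $p\le n^{-0.6}$, the expected number of seeds is $O(pt_1\ell^2n^{-1.98})=O(n^{0.09})$. By Lemma 2(b), each leads by mutation to $O(n^{0.35})$ weights. With probability $1-o(1)$, this does not cover $[2\ell..3\ell]$. □

## 6 Conclusion

For the (G)SEMO with uniform crossover started from the two optima of OneMinMax, the best runtime over regular schedules is $\Theta(n^{6/5}\log^{2/5}n)$. One switch at a predetermined time attains it. Within this class, feedback from the run is worth at most a constant factor.

The lower bound does not cover schedules that change the rate by a polynomial factor an unbounded number of times. Whether these can be faster remains open. We have also not treated other benchmarks or the NSGA-II. The gain shown here comes from a temporarily small population, so an algorithm with a fixed population size would need a different mechanism.

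## References

Anonymous. Initializing multi-objective evolutionary algorithms with the optima of each objective. Under review for ICLR 2027, 2026.

D. Antipov and C. Doerr. When switching algorithms helps: A theoretical study of online algorithm selection. arXiv:2604.07473, 2026.

S. Cerf and J. Lengler. How population diversity influences the efficiency of crossover. arXiv:2404.12268, 2024.

B. Doerr, M. S. Krejca, and A. Opris. Tight runtime guarantees from understanding the population dynamics of the GSEMO multi-objective evolutionary algorithm. arXiv:2505.01266, 2025.

V. F. Lev and P. Y. Smeliansky. On addition of two distinct sets of integers. *Acta Arithmetica*, 70:85–91, 1995.

C. Qian, Y. Yu, and Z.-H. Zhou. An analysis on recombination in multi-objective evolutionary optimization. *Artificial Intelligence*, 204:99–119, 2013.

X. Shao and W. Xu. A robust version of Freiman's $3k-4$ theorem and applications. *Math. Proc. Cambridge Philos. Soc.*, 2019. arXiv:1711.11060.

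T. Tao. An inverse theorem for an inequality of Kneser. *Proc. Steklov Inst. Math.*, 2018. arXiv:1711.04337.

C. Witt. Runtime analysis of the $(\mu+1)$ EA on simple pseudo-Boolean functions. *Evolutionary Computation*, 14:65–86, 2006.

## A Appendix

### A.1 Tools and Material for Section 2

We use Ville's inequality: a non-negative supermartingale ever exceeds $b$ times its initial value with probability at most $1/b$. We also use the following continuous form of Pollard's inequality. Here $\lambda$ denotes Lebesgue measure.

**Theorem 13 (Tao, 2018, Theorem 1.1, rescaled for the circle).** *For measurable $X\subseteq\mathbb R/g\mathbb Z$ and $0\le s\le\lambda(X)$,*
$$\int\min\{1_X*1_X,s\}\,d\lambda\ge s\min\{2\lambda(X)-s,g\}.$$

*Proof of Lemma 2.* (a) Fix $s,y,g$ and place a pointer at $y$. Advance it whenever the individual at the pointer is mutated into the next weight of $I_g(y)$. Until the pointer reaches the end, this has probability at least $(1-p_t)/(4ek_t)$ in iteration $t$.

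With $N_t$ the number of advances, $\exp(-N_t+(R_t-R_s)/(8e))$, stopped when the pointer reaches the end, is a supermartingale. With probability at least $1-n^{-7}$, it never exceeds $n^7$. A union bound over the $O(n^4)$ choices proves (a).

(b) Fix $s$. Let $F(x)$ be the largest number of flips on a line from $P_s$ to $x$, and let $Y_t=\sum_{x\in P_t}2^{F(x)}$. The number $\xi$ of flips in one mutation satisfies $\mathrm E[2^\xi]\le e$. A crossover offspring contributes at most the sum of its parents' contributions. So $Y_t$ grows in expectation by a factor of at most $1+e/k_t$. Since $Y_s\le n+1$, Ville's inequality for $Y_t\exp(-e(G_t-G_s))$ and a union bound over $s$ prove (b).

(c) By Hoeffding's inequality, each crossover violates the bound with probability at most $2n^{-8}$. □

### A.2 Material for Section 4

*Proof of Lemma 4.* After the switch, $R_t$ grows by $\Omega(1/n)$ per iteration. By Lemma 2(a), each covered $y$ extends to $I_g(y)$ within $O(ng+n\log n)$ iterations.

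(a) Let $g=\lceil\sqrt{n\ln(n)/Q}\rceil\le n^{1/3}$. Each $z\in J^\circ$ lies in $I_g(y)$ for at least $g$ weights $y\in J$. None of them is generated in $4ng$ iterations with probability at most $\exp(-4g^2Q/n)\le n^{-4}$. Take a union bound over $z$.

(b) Let $g=\lceil\sqrt{nM/(Q|J|)}\rceil\le n^{1/3}$, and let $U\subseteq J$ be the union of the sets $I_g(y)$ for $y\in A_t\cap J^\circ$. Its components have size at least $g$, so at most $3|U|$ weights $y$ satisfy $I_g(y)\cap U\ne\emptyset$. While $|U|<M$, at least $|J|/2$ weights in $J^\circ$ would thus add $g$ elements to $U$. By a Chernoff bound, the required $\lceil M/g\rceil\ge n^{1/6}$ successes take $O(Mn^2/(gQ|J|))=O(ng)$ iterations with probability $1-O(n^{-3})$. □

*Proof of Lemma 5.* Let $\epsilon_j=1/(100(j+1)^2)$ and $b_j=\lfloor\epsilon_j2^j\rfloor$. Starting from $\alpha_0=0$ and $w_0=\ell/2$, put
$$\alpha_{j+1}=\alpha_j+b_j2^{-j},\qquad w_{j+1}=w_j-2\epsilon_j\ell.$$
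Then $\alpha_j\in2^{-j}\mathbb Z$, $\alpha_j<0.02$, and $w_j>0.4\ell$.

For $\theta\in2^{-j}\mathbb Z\cap[\alpha_j,1-\alpha_j]$, the *level-$j$ segment at $\theta$* consists of the weights within distance $w_j$ of $m(\theta)=\ell/2+\theta(n-\ell)$. Level $0$ is covered by assumption. We continue until $2^{-j}n\le\ell/2$, at which point the segments cover $[n/10..9n/10]$. In particular, $j=O(\log n)$.

Suppose level $j$ is covered. At level $j+1$, only the odd multiples $\theta$ of $2^{-j-1}$ need attention. For $i\in[\lfloor b_j/2\rfloor..b_j]$ and $\delta=(i+\frac12)2^{-j}$, there are level-$j$ segments at both $\theta-\delta$ and $\theta+\delta$. This gives at least $\epsilon_j2^j/2$ values of $\delta$, each at least $\epsilon_j/4$.

Let $|z-m(\theta)|\le w_j-\epsilon_j\ell$. For each $\delta$, choose $u$ within $\epsilon_j\ell/2$ of $z-\delta(n-\ell)$, and $v$ within $\sqrt{\epsilon_jn}/2$ of $2z-u$. Since $\ell\ge n^{0.54}$, these weights lie in the two segments. The corresponding parents have $\epsilon_jn/4\le H\le n$, so by (1) they produce $z$ with probability $\Omega(n^{-1/2})$.

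There are $\Omega(\epsilon_j2^j\cdot\epsilon_j\ell\cdot\sqrt{\epsilon_jn})$ such pairs. Lemma 4(a) therefore applies with $Q=\Omega(\epsilon_j^{5/2}2^j\ell)$. All segments of level $j+1$ are covered in parallel within
$$O\big(t_\ell\,\epsilon_j^{-5/4}2^{-j/2}+n\log n\big)$$
iterations. These times sum to $O(t_\ell)$. A union bound over the $O(n)$ segments completes the proof. □

*Proof of Lemma 6.* By symmetry, consider the lower end. Suppose $[x..9n/10]$ is covered, where $\ell\le x\le n/10$. We extend it to $0.9x$ in two steps.

In both steps, a target $z$ and a covered weight $u$ are combined with all $v$ within $\sqrt x/2$ of $2z-u$. The choices below ensure $v\in[x..2x]$ and $x/4\le H\le3x$. By (1), each $u$ then contributes $\Omega(n^{-2})$ to the probability of generating $z$.

First take $z\in[0.6x..0.7x]$ and $u\in[0..\ell/10]$. Lemma 4(b) with $Q=\Omega(\ell)$ covers at least $M=\sqrt{x\ell}/200$ of these targets. Next let $u$ range over those weights and take $z\in[0.89x..1.01x]$. Lemma 4(a) with $Q=\Omega(M)$ covers $[0.9x..x]$.

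The two steps take $O(t_\ell(\ell/x)^{1/4}+n\log n)$ iterations. Repeating them until $x<\ell$ takes $O(\log n)$ rounds and $O(t_\ell)$ iterations in total. □

### A.3 Material for Section 5.1

The noise in crossover depends on the parents' bit strings, which we do not track. The next lemma handles all possible Hamming distances at once. For finite $U\subseteq\mathbb Z$, let $U^*=U+(-\frac12,\frac12)$. For $\alpha\in(0,1)$, let $U^\alpha$ be the union of all bounded open intervals $I$ with $\lambda(I\cap U^*)\ge\alpha\lambda(I)$.

**Lemma 14.** *We have $\lambda(U^\alpha)\le(2/\alpha-1)|U|$. If parents of weights $u,v$ produce a weight in $U$ with probability at least $\alpha$, then $\frac{u+v}2+(-\frac12,\frac12)\subseteq U^\alpha$.*

*Proof.* The first claim follows from the classical covering argument on the line. A compact subset of $U^\alpha$ is covered by finitely many defining intervals, with no point in more than two. Outside $U^*$, these have total measure at most $2(1/\alpha-1)|U|$.

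For the second claim, add an independent uniform variable on $(-\frac12,\frac12)$ to the offspring weight. The resulting density is symmetric about $(u+v)/2$, non-increasing in the distance from it, and constant up to distance $\frac12$. It is therefore a mixture of uniform densities on centered intervals of radius at least $\frac12$. One of these gives $U^*$ mass at least $\alpha$. □

**Lemma 15.** *Let $\delta=10^{-6}$. Consider a population with weight set $A$ of size $k$, and let $U\supseteq A$ with $|U|\le(1+\delta)k$. If the crossover offspring of two random parents has weight outside $U$ with probability less than $\delta^2$, then at least $0.996k$ elements of $A$ lie within distance $2k$ of some $z_0\in\mathbb R$.*

*Proof.* Let $\epsilon=\sqrt\delta$, and consider the dilated sets $X=A^*/k$ and $S=2U^{1-\delta}/k$. By Markov's inequality, all but a $\delta$ fraction of the parent pairs hit $U$ with probability at least $1-\delta$. By Lemma 14, $u+v\in S$ for all $(u,v)\in X^2$ outside a set of measure $\delta$. Also $\lambda(X)=1$ and $\lambda(S)\le2+8\delta$.

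Call $u\in X$ *good* if $u+v\in S$ for all $v\in X$ outside a set of measure $\epsilon$. The other points of $X$ have measure at most $\epsilon$. We can thus choose good points $u_1<u_2$ such that $X'=X\cap[u_1,u_2)$ has measure at least $1-4\epsilon$. If $g=u_2-u_1<2$, the claim follows.

Suppose $g\ge2$. The set $Y$ of all $v\in X'$ with $u_1+v,u_2+v\in S$ has measure at least $1-6\epsilon$. The sets $u_1+Y$ and $u_2+Y$ are disjoint subsets of $S$ that coincide modulo $g$. So the image of $S$ in $\mathbb R/g\mathbb Z$ has measure at most $1+7\epsilon$.

On this circle, $1_{X'}*1_{X'}$ has integral at most $\delta$ outside that image. Theorem 13 with $s=\frac12$ gives
$$\tfrac12(1+7\epsilon)+\delta\ge\tfrac12\big(\tfrac32-8\epsilon\big),$$
a contradiction. □

*Proof of Lemma 8.* Fix an iteration and drop the index $t$. The assumption on $k$ gives $k(80k/n)^a\le1$ and $k\le n/80$. Define
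$$B=\bigcup_{y\in A}I_r(y),\qquad\varphi(z)=\sum_{y\in A}|z-y|^a,\qquad\psi(z)=\frac1k+\frac{\varphi(z)}\Phi,$$
and extend $\varphi,\psi$ to sets by summation. Since $\Phi\ge\varphi(0)+\varphi(n)\ge k(n/2)^a$, every weight satisfies
$$\psi(z)\le\psi^*:=1/k+kn^a/\Phi\le1+2^a.$$
Put
$$V^+=\ln|B|+\ln\varphi(B),\qquad W=V/\eta+\min\{V^+,V+2\eta\}.$$
Then $V\le V^+\le V+\psi(B\setminus A)$. For fixed $r$, none of $V,V^+,W$ can decrease.

We claim that, with $r$ held fixed, $W$ increases in expectation by at least $C^{-a}/(rk)$. Each of the $O(\log n)$ changes of $r$ lowers $W$ by at most $2\eta$. Moreover, $W_{\sigma'}-W_\sigma\le(1+1/\eta)(V_{\sigma'}-V_\sigma)+2\eta$. Summing the claim from $\sigma$ to $\sigma'$ therefore proves the lemma.

*Case 1: $\psi(B\setminus A)\ge\eta$.* Then $r\ge2$, so $p\le1/4$. Let $F$ consist of the first uncovered weight, counted from $y$, of each set $I_r(y)$ with $y\in A$ that has one. Mutation generates each $w\in F$ with probability $\Omega(1/k)$. This raises $V$ by at least $\ln(1+\psi(w))\ge C^{-a}\psi(w)$. It suffices to show $\psi(F)\ge\eta/(2^{a+1}r)$.

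If $r>2k$, this follows from $\psi(F)\ge1/k$. Otherwise, each $z\in B\setminus A$ has distance less than $r\le2k$ from some $w\in F$. Then $\varphi(z)\le2^a\varphi(w)+k(4k)^a$, and $k(4k)^a/\Phi\le(8k/n)^a\le1/k$. Thus $\psi(z)\le2^a\psi(w)$, and summation gives $\eta\le2r\cdot2^a\psi(F)$.

*Case 2: $\psi(B\setminus A)<\eta$.* The $r-1$ smallest and the $r-1$ largest uncovered weights belong to $B$. Hence $r-1\le|B\setminus A|\le\eta k$. For small $\eta_0$, (2) gives $p\ge c/r^2$.

These two groups of weights lie within $2k\le n/4$ of their respective ends. One group has distance at least $n/4$ from at least half of $A$, so its members satisfy $\psi\ge4^{-a}\psi^*/2$. Consequently,
$$r\psi^*\le4^{a+1}\eta\qquad\text{if }r\ge2.\tag{5}$$

Let $U$ be the set of weights within distance $2r-2$ of $A$. A maximal uncovered interval of size $h$ has at least $\min\{h,r-1\}$ elements in $B$ and at most $\min\{h,4r-4\}$ in $U$. Thus $|U|\le(1+4\eta)k\le(1+\delta)k$ for small $\eta_0$.

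Suppose crossover generates a weight $Z\notin U$. Then $I=I_r(Z)$ is disjoint from $B$. As $|B|\le2k$ and $\varphi(B)\le2\Phi$, the value $V^+$ rises by at least $\ln(1+\psi(I)/2)$. If $r=1$, then $V^+=V$, and $W$ rises by at least this amount. If $r\ge2$, it rises by at least the minimum of this amount and $\eta$. Using $\psi^*\le1+2^a$ and (5), respectively, the rise is at least $C^{-a}\psi(I)$.

Since $p\ge c/r^2$, it remains to prove, conditional on performing crossover,
$$\mathrm E\big[\psi(I_r(Z))\,1_{Z\notin U}\big]\ge C^{-a}r/k.\tag{6}$$
This is immediate if $\Pr[Z\notin U]\ge\delta^2$. Otherwise take $z_0$ from Lemma 15, and call the elements of $A$ within $2k$ of $z_0$ the *core*. Removing the core from $U$ leaves a set $U'$ of size at most $0.005k$.

Fix a first parent of weight $y$ with $|y-z_0|\ge20k$. By Lemma 14 with $\alpha=1/4$, at most $14|U'|\le0.07k$ mates give $\Pr[Z\in U']\ge1/4$, because their midpoints with $y$ are distinct multiples of $\frac12$. At least $k/2$ mates in the core remain.

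For each of them, symmetry of the noise gives $|Z-z_0|\ge0.45|y-z_0|$ with probability at least $1/2$. Such a $Z$ is outside the core. With probability at least $1/4$, this inequality and $Z\notin U$ thus both hold. Every $z\in I_r(Z)$ then has distance at least $|y-z_0|/4$ from the core, so
$$\varphi(z)\ge(k/2)\,4^{-a}|y-z_0|^a.$$

Let $M=\sum_{y\in A}|y-z_0|^a$. Then $M\ge(n/2)^a$ and $\Phi\le2^akM$. The weights with $|y-z_0|<20k$ contribute at most $k(20k)^a\le(n/4)^a\le M/2$ to $M$. Summing over the other first parents bounds the left side of (6) below by
$$\frac1k\cdot\frac18\cdot r\cdot\frac k2\cdot\frac{4^{-a}M}{2\Phi}\ge\frac{8^{-a}r}{32k}.\qquad\square$$

### A.4 Material for Section 5.2

*Proof of Lemma 9.* Each initial individual and each crossover offspring founds a *clan*. A mutation offspring joins its parent's clan. The largest product of factors along a line ending in an individual is the same for all members of clan $i$. Call it $\theta_i$.

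Let $h_i$ be the size of the smallest integer interval containing the weights of all members so far. At most $h_i$ members belong to the current population. Define
$$\Psi=\sum_i\theta_i(h_i+r).$$

A mutation with $\xi$ flips, applied at distance $j$ from an end of this interval, moves that end by at most $(\xi-j)_+$. Members of the population have distinct weights. So $h_i$ grows in expectation by at most
$$\frac2k\sum_{j\ge0}\mathrm E[(\xi-j)_+]=\frac{\mathrm E[\xi(\xi+1)]}k\le\frac3k.$$
Crossover has probability at most $r^{-2}$. It founds a clan with $h+r\le2r$ and with expected $\theta$-value at most $2\gamma_t\sum_i\theta_ih_i/k$.

For fixed $r$, the expected increase of $\Psi$ is thus at most $4\gamma_t\Psi/(rk)$. Updating $r$ multiplies $\Psi$ by at most $\max\{1,r_{t+1}/r_t\}$. Dividing $\Psi_t$ by the accumulated growth factors gives a non-negative supermartingale that starts below $n$. Ville's inequality and (2) prove the claim. □

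*Proof of Lemma 10.* Let $\omega=\sqrt{\ln\ln n}$. By (3), we may assume $D_{\tau_1}\le\omega\ln n$, as well as the conclusions of Lemma 2. By Lemma 9 with all crossover factors equal to two, we may also assume that every line of descent up to $\tau_1$ has $O(\omega\log n)$ crossovers. All times below are at most $\tau_1$.

*Step 1: The boundary grows slowly.* For $t<\tau_1$, Lemma 2(a) gives $R_t\le C(k_t+\ln n)$. Once $R_t\ge2C\ln n$, we therefore have $R_{t+1}^2-R_t^2\le(2R_t+1)/k_t=O(1)$. Hence
$$G_t\le R_t+\omega\ln n=O(\sqrt t+\log^2n)=O(n^{2/3}).$$

Call the initial individual $1^n$ and all its descendants *foreign*, and all other individuals *native*. Let $L_t$ be the largest native weight seen by time $t$. Trace such an individual backward, always to a heaviest parent. Native parents have $H\le2L_t$, so Lemma 2 gives
$$L_t\le C_0(G_t+\ln n)+O\big(\omega\log n\sqrt{L_t\log n}\big).$$
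With $\nu_t$ the number of natives in $P_t$, it follows that
$$\nu_t\le L_t+1=O(R_t+\log^4n).\tag{7}$$
It remains to show that foreign individuals have large weight.

*Step 2: Descent creates separated weights.* Let $h=\lceil\sqrt{\ln n}\rceil$. Let $\sigma$ be the first time, capped at $\tau_1$, at which $A_t$ contains $h$ weights with pairwise distances at least $n^{0.8}$.

Let $\mu_t$ be the smallest foreign weight seen by time $t$. While $\mu_t\ge n^{0.9}$, Lemma 2 gives $\mu_{t+1}\ge\mu_t/3$. Before falling below $n9^{-h}$, it must therefore visit each interval $(n9^{-i}/3,\,n9^{-i}]$ for $i\in[0..h-1]$. These intervals are more than $n^{0.8}$ apart. Thus
$$\mu_\sigma\ge n9^{-h}/3=n^{1-o(1)}.$$

*Step 3: After $\sigma$, natives are rarely chosen as mates.* We show that, with probability $1-o(1)$,
$$\sum_{\sigma\le t<\tau_1}\frac{\nu_t}{k_t}\cdot\frac1{r_tk_t}\le\ln^{3/4}n.\tag{8}$$
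Let $m=R_\sigma+\ln^4n$, and let $\sigma'$ be the first time $t\ge\sigma$ with $k_t\ge hm$, capped at $\tau_1$.

For $\sigma'\le t<\tau_1$, apply Lemma 2(a) to the $h$ separated weights. The resulting segments are disjoint because $R_t=O(n^{2/3})$. Hence $k_t\ge h((R_t-R_\sigma)/C_0-\ln n-1)$. Together with $k_t\ge hm$, this gives $k_t=\Omega(h(R_t+\log^4n))$. By (7), these iterations contribute $O(\omega\log(n)/h)$ to (8).

The other iterations contribute at most $D_{\sigma'}-D_\sigma$. Let $\mathcal E$ be the event that $m\le n/5$ and that $A_\sigma$ contains the $\lceil m/\ln^5n\rceil$ outermost weights at each end of $[0..n]$. This event is determined at time $\sigma$. It holds under our assumptions, trivially if $m\le\ln^5n$ and by Lemma 2(a) otherwise.

Take $a=200$. On $\mathcal E$,
$$k_\sigma\ge m/\ln^5n,\qquad\Phi_\sigma\ge(m/\ln^5n)^2(n/2)^a.$$
Unless $\sigma'=\sigma$, we also have $k_{\sigma'}\le hm+1$ and $\Phi_{\sigma'}\le(hm+1)^2n^a$. So $V_{\sigma'}-V_\sigma=O(\log\log n)$ on $\mathcal E$. Apply Lemma 8 with $\eta=1/h$, replacing $\sigma'$ by $\sigma$ outside $\mathcal E$. This gives
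$$\mathrm E[(D_{\sigma'}-D_\sigma)1_{\mathcal E}]=O(\sqrt{\log n}\,\log\log n).$$
Markov's inequality proves (8).

*Step 4: Foreign weights stay large.* From time $\sigma$ on, give a crossover edge the factor $f=\ln^{1/4}n$ if the other parent is native. All other edges have factor one. Lemma 9 applies with $\gamma_t=1+f\nu_t/k_t$ for $t\ge\sigma$ and $\gamma_t=1$ before. By (8), with probability $1-o(1)$, the number $b$ of edges with factor $f$ on any line up to $\tau_1$ satisfies
$$b=O(\omega\log n/\log f)=o(\log n).$$

Trace a foreign member of $P_{\tau_1}$ back to $P_\sigma$, always to a lightest foreign parent. Apart from bit flips and crossover noise, a step along this line cannot lower the weight unless the mate is native, and then it at most halves it. The final weight is therefore at least
$$\mu_\sigma2^{-b}-O(n^{2/3})-O\big(\omega\log n\sqrt{n\log n}\big)=n^{1-o(1)}.\qquad\square$$

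*Proof of Lemma 11.* If the parents' weights satisfy $u+v>16\ell$, then $|d|\ge(u+v)/4$ and $H\le u+v$. By (1), all such pairs together contribute probability $e^{-\Omega(\ell)}=O(\ell/k^2)$.

For the other pairs, $|u-v|\le H\le16\ell$. Each pair has probability $k^{-2}$ and is determined by $\Delta=u-v$ and $d\in\frac12\mathbb Z$. By (1), they contribute at most
$$\frac C{k^2}\sum_{|\Delta|\le16\ell}\frac1{\sqrt{|\Delta|+1}}\sum_{d\in\frac12\mathbb Z}e^{-cd^2/(16\ell+1)}=O(\ell/k^2).\qquad\square$$
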